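\documentclass[10pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ps}{\pi^{\ast}}
\newcommand{\he}{\widehat{\eta}}
\newcommand{\wD}{\widetilde{\Delta}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sF}{s^{FDR}}
\newcommand{\sT}{s^{TP}}
\newcommand{\TF}{T^{FDR}}
\newcommand{\TT}{T^{TP}}

\title{A Short Proof of the Sample Complexity Bound for\\ Active False-Discovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter screening a large pool often wants the set, from a given class, that has the most true positives among those with false discovery rate (FDR) at most $\alpha$. The main theorem of Jain and Jamieson (2019) bounds the number of labels needed to find this set adaptively. We give a short proof of their bound for stochastic and persistent noise, with the same local VC dimensions and a universal constant. It uses one binomial tail inequality and the Sauer--Shelah lemma, and is otherwise deterministic. We prove the bound for a modified algorithm, and we take the gap in true positives with its sign, as their proof does. Counterexamples show that the theorem is false as printed and that neither change can be omitted.
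\end{abstract}

\section{Introduction}

When positives are rare, the most accurate classifier may predict none at all. A more useful target is a set with many positives and a bounded fraction of false alarms. Motivated by protein design, Jain and Jamieson \cite{JJ} proposed an elimination algorithm for finding such a set. Their main result \cite[Theorem 2]{JJ} assigns a cost to every item of the pool and bounds the number of labels by the sum of these costs.

Their proof follows each set until it is eliminated. This can happen in three ways, one of which depends on the history of the set's supersets. A second concentration argument then converts elimination times into a number of labels. We instead look at one round at a time. The region sampled in the next round is covered by a few maximal supersets of each surviving set, which we call its \emph{guards}. These have just passed the tests of the current round, and that alone bounds the cost of the next one.

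\textbf{Contributions.}
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=14pt]
\item We prove the bound of \cite[Theorem 2]{JJ} for every class, every $\alpha$ and both noise models (Theorem~\ref{thm:main}; the complete proof is Appendix~\ref{app:proofs}). The proof needs no elimination times, no concentration for the number of labels, and no inequalities for sampling without replacement.
\item We show why the literal statement cannot be proved (Appendix~\ref{app:counter}). The original algorithm can discard the optimum with probability tending to one, and it can exceed the bound by a factor of order $\sqrt n/\log n$. With the unsigned gap of the printed statement, no algorithm meets the bound. The proof of Theorem~\ref{thm:main} does not use these examples.
\end{enumerate}

\subsection{Pool Based FDR Control}

Each item $i\in[n]$ has an unknown mean $\eta_i\in[0,1]$, and a request for its label returns an independent $\mathrm{Ber}(\eta_i)$ variable. This is \textbf{stochastic noise}. Under \textbf{persistent noise} the learner also knows that $\eta\in\{0,1\}^n$, so that one request reveals $\eta_i$.

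Let $\Pi$ be a class of at least two nonempty subsets of $[n]$. We assume that $\Pi$ covers $[n]$, since discarding unused items only improves the bound below. Write $\eta(A)=\sum_{i\in A}\eta_i$ for the true positives of $A$, and $FDR(\pi)=1-\eta(\pi)/|\pi|$. Given $\alpha\in(0,1)$, call $\pi\in\Pi$ \emph{feasible} if $FDR(\pi)\le\alpha$, and let $\Pi_\alpha$ be the class of feasible sets. As is implicit in \cite{JJ}, we assume that $\eta(\pi)$ has a unique maximizer $\ps$ on $\Pi_\alpha$. In particular, $\ps$ has no feasible proper superset.

\begin{quote}
\textbf{Problem (Combinatorial FDR Control).} Given $\Pi$, $\alpha$ and $\delta\in(0,1)$, output $\ps$ with probability at least $1-\delta$, using few labels.
\end{quote}

\section{Related Work}

\textbf{Precision Constraints.} Bennett, Chickering, Meek and Zhu \cite{BCMZ} studied adaptive selection of a classifier under a precision constraint. The closest work to ours is \cite{JJ}. From it we take the bound, the local VC dimensions, the use of separate samples for feasibility and for comparisons, and the observation that a set dominates its subsets. We know of no other proof of that bound.

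\textbf{Active Classification and Combinatorial Bandits.} Successive elimination \cite{EMM} and sampling where the surviving hypotheses disagree \cite{BBL} are classical. Drawing a fresh batch in every round is also standard \cite{KKS,FJJR}. The union bound over Hamming spheres around the optimum is due to Cao and Krishnamurthy \cite{CK}, and its VC form is in \cite{JJ}. We apply it around at most $n$ further centers. We have not seen the guards, or the treatment of small guards in Lemma~\ref{lem:region}, elsewhere.

\textbf{Bandits with Unknown Constraints.} Camilleri et al.\ \cite{CWMJJ} alternate between feasibility and optimality phases in linear bandits and apply their method to FDR constraints. Their guarantee is for an approximate solution and involves the logarithm of the size of the whole class. Das, Azize and Basu \cite{DAB} study asymptotically optimal identification of approximately optimal randomized policies under unknown linear constraints. Neither result gives the bound considered here.

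\section{Combinatorial FDR Control}

Algorithm 1 maintains a family of \emph{candidates}, and may mark a set as \emph{certified} (found feasible) or \emph{refuted} (found infeasible). A member of $\Pi$ is \emph{live} if it is unrefuted and contains a candidate. Thus every candidate is live, and the live family only shrinks. Round $k$ uses the parameters
\[
\lambda_k=2^k/n,\qquad \tau_k=3\lambda_k\log(40n^4k^2/\delta),\qquad\text{which satisfy}\quad 2\tau_k\le\tau_{k+1}\le3\tau_k .
\]
A \emph{batch} from $X\subseteq[n]$ consists of $N_k$ independent uniform draws from $X$ and their labels, where $N_k$ is set in the algorithm. For $A\subseteq X$ let $Z_A$ count the draws that lie in $A$ and have label $1$. The estimates and confidence widths of the batch are
\[
\he(A)=\min\{|A|,\ |X|Z_A/N_k\},\qquad w(r,v)=\sqrt{rv/\lambda_k}.
\]
There is one exception. If the noise is persistent and $N_k\ge|X|$, the batch is \emph{exact}: it reads each item of $X$ once and uses $\he=\eta$ and $w=0$.

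\begin{center}
\fbox{\parbox{0.96\linewidth}{\small
\textbf{Algorithm 1: Elimination with guards.}\\[2pt]
Initially every set in $\Pi$ is a candidate. For $k=1,2,\dots$, while there are at least two candidates:\\[2pt]
Let $S_k$ be the union of the uncertified live sets. Let $U_k$ be the union of all live sets, with their common intersection removed if $S_k=\emptyset$. Put $N_k=\lceil\tau_k|U_k|\rceil$.
\begin{enumerate}[topsep=3pt,itemsep=2pt,leftmargin=16pt]
\item If $S_k\neq\emptyset$, take a batch from $S_k$. For each uncertified live $\pi$,
\[
\text{certify $\pi$ if }\ \he(\pi)-w(|\pi|,V_\pi)\ge(1-\alpha)|\pi|,\qquad
\text{refute $\pi$ if }\ \he(\pi)+w(|\pi|,V_\pi)<(1-\alpha)|\pi|.
\]
Then remove every candidate that is refuted or is a proper subset of a certified set.
\item For each candidate $\sigma$ and each item $i$, choose an inclusion-maximal live set containing $\sigma\cup\{i\}$, if there is one. These at most $n$ sets are the \emph{guards} of $\sigma$. Their union contains every live superset of $\sigma$.
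\item Take a batch from $U_k$. A certified live set $\pi'$ \emph{beats} a live set $\pi\ne\pi'$ if
\begin{gather}
\he(\pi'\setminus\pi)-\he(\pi\setminus\pi')>2w(|\pi\sd\pi'|,V_{\pi,\pi'}),\quad\text{or}\tag{B1}\\
S_k\ne\emptyset\ \text{ and }\ \he(\pi')-\he(\pi)>w(|\pi'|,V_{\pi'})+w(|\pi|,1).\tag{B2}
\end{gather}
Simultaneously remove all candidates that have a beaten guard.
\end{enumerate}
\textbf{Output} the remaining candidate.}}
\end{center}

The weights in these tests are the local VC dimensions of \cite{JJ}. For a sphere $\Pi(A,r)=\{\pi\in\Pi:|\pi\sd A|=r\}$ put $V(A,r)=\max\{1,\min\{r,\mathrm{VC}(\Pi(A,r))\}\}$, and let
\[
V_\pi=V(\emptyset,|\pi|),\qquad V_{\pi,\pi'}=\max\{V(\pi,|\pi\sd\pi'|),\ V(\pi',|\pi\sd\pi'|)\}.
\]
To state the bound, let
\[
\Delta_{\pi,\alpha}=|FDR(\pi)-\alpha|,\qquad
\wD_\pi=\frac{\max\{\eta(\ps)-\eta(\pi),0\}}{|\pi\sd\ps|},\qquad
s(r,v,\epsilon)=\frac{v}{r\epsilon^2}\log\frac{n\log(e/\epsilon^2)}{\delta},
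\]
and define
\begin{align*}
\sF_\pi&=s(|\pi|,V_\pi,\Delta_{\pi,\alpha}), &
\TT_\pi&=\min\Big\{\max\{\sT_\pi,\sF_{\ps}\},\ \min_{\pi'\in\Pi_\alpha:\,\pi\subsetneq\pi'}\sF_{\pi'}\Big\},\\
\sT_\pi&=s(|\pi\sd\ps|,V_{\pi,\ps},\wD_\pi), &
\TF_\pi&=\min\{\sF_\pi,\TT_\pi\}.
\end{align*}
Here $s(r,v,0)$, $\sT_{\ps}$ and empty minima are $\infty$, and empty maxima are $0$.

\begin{theorem}\label{thm:main}
For $i\in[n]$ let
\[
h_i=\max_{\pi\in\Pi:\,i\in\pi}\TF_\pi+\max_{\pi\in\Pi_\alpha:\,i\in\pi\sd\ps}\TT_\pi .
\]
There is a universal constant $c$ such that the following holds with probability at least $1-\delta$. Algorithm 1 never removes $\ps$. It returns $\ps$ after at most $c\sum_ih_i$ labels under \textbf{stochastic noise}, whenever this sum is finite, and after at most $c\sum_i\min\{1,h_i\}$ labels under \textbf{persistent noise}.
\end{theorem}

\textbf{Comparison with the statement in \cite{JJ}.} These are the two bounds of \cite[Theorem 2]{JJ}, with the following readings. The printed statement has an absolute value in $\wD_\pi$. We use the signed gap, as the proof in \cite{JJ} does and as Proposition~\ref{prop:sign} requires. We round dimensions up to $1$, because a sphere with a single member would otherwise get confidence width zero. We write $\log(e/\epsilon^2)$ for $\log(1/\epsilon^2)$, which changes $s$ by at most a factor of two for $\epsilon\le1/2$ and keeps it positive near $\epsilon=1$. Finally, the algorithm is different, because the original one satisfies neither conclusion in general (Propositions~\ref{prop:cost} and~\ref{prop:wrong}).

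\textbf{Comparison with the proof in \cite{JJ}.} Three parts of that proof are no longer needed.
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=14pt]
\item It introduces five random times for each set and tracks elimination through supersets. A guard is maximal, so it has no feasible proper superset and the inner minimum in $\TT_\pi$ is empty. That case never arises here. In fact our proof allows both maxima in $h_i$ to be restricted to sets with no feasible proper superset.
\item It counts labels with negative association and further Chernoff bounds. Here the size of the region bounds the cost of a round, and the count is a geometric sum.
\item It uses two-term Bernstein widths, with a separate inequality for sampling without replacement. Truncating $\he(A)$ at $|A|$ gives a single square-root width for both noise models.
\end{itemize}
The two things we add are the guards and the test (B2). Each also repairs a step at which the original argument fails. Like \cite{JJ}, we count labels and make no claim about running time.

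\appendix
\section{Proofs}\label{app:proofs}

We use two standard facts. By the Sauer--Shelah lemma \cite{Sauer}, a family of subsets of $[n]$ of VC dimension $d$ has at most $(n+1)^d$ members. By Chernoff's bound \cite[Theorem 2.1]{JLR}, if $Z$ is binomial, $x>0$ and $\mu\ge\max\{\mathbb EZ,x\}$, then
\begin{equation}\label{eq:chernoff}
\mathbb P(|Z-\mathbb EZ|>x)\le2e^{-x^2/(3\mu)}.
\end{equation}

\subsection{Confidence Bounds}

The \emph{anchors} of a batch are $\ps$ and, for a batch in line 3, any guards just chosen for $\ps$. There are at most $n+1$ of them, and they are fixed before the batch is drawn.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, every batch satisfies $|\he(A)-\eta(A)|\le w(|A|,v)$ for each of the following pairs $(A,v)$ with $A$ inside the sampled region:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $A=\pi\in\Pi$, with $v=V_\pi$, with $v=V_{\pi,\ps}$ if $\pi\ne\ps$, and with $v=1$ if $\pi$ is an anchor;
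\item $A=\pi\setminus\pi'$ and $v=V_{\pi,\pi'}$, where $\pi,\pi'\in\Pi$ are distinct and at least one is an anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Exact batches have no error. Consider any other batch, from $X$ in round $k$, and condition on the past. With $q=N_k/|X|\ge\tau_k$, the count $Z_A$ is binomial with mean $q\eta(A)\le q|A|$. Truncation does not increase the error and keeps it at most $|A|$, so we may assume $w(|A|,v)<|A|$. By \eqref{eq:chernoff} with $x=q\,w(|A|,v)$ and $\mu=q|A|$, the pair $(A,v)$ fails with probability at most
\[
2e^{-\tau_kv/(3\lambda_k)}\le\frac{\delta}{20k^2}\,n^{-4v}.
\]
For any center $C$ and $1\le r\le n$, the Sauer--Shelah lemma and $\binom nr\le n^r$ give $|\Pi(C,r)|\le n^{2V(C,r)}$. Summing over $r$ shows that $\sum_\pi n^{-4V_\pi}\le1/n$, and that $\sum_{\pi\ne\pi'}n^{-4V_{\pi,\pi'}}\le1/n$ for each $\pi'$. The sum of $n^{-4v}$ over all listed pairs is therefore at most $2/n+(n+1)/n^4+2(n+1)/n<5$. So the batch fails with probability at most $\delta/(4k^2)$. There are at most two batches per round, and $\sum_k\delta/(2k^2)<\delta$.
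\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Assume the event of Lemma~\ref{lem:conf}. The rest of the argument is deterministic.

\medskip
\noindent\textbf{Step 1: Correctness.} By (a), certified sets are feasible and refuted sets are not. Since $\ps$ has no feasible proper superset, line 1 does not remove it. If $\pi$ is a guard of $\ps$ and $\pi'$ is certified, then $\eta(\pi')\le\eta(\ps)\le\eta(\pi)$. As $\pi$ is an anchor, (b) rules out (B1) and (a) rules out (B2). So $\ps$ is always a candidate.

\medskip
\noindent\textbf{Step 2: The size of the sampled region.} There is a universal $c_0\ge1$ such that, for $\rho\ge1$, $1\le v\le r$ and $0\le\epsilon\le1$,
\begin{equation}\label{eq:convert}
\rho\lambda_kr\epsilon^2\le32v\quad\Longrightarrow\quad\rho\tau_{k+1}\le c_0\,s(r,v,\epsilon).
\end{equation}
Indeed, for $\epsilon>0$ the hypothesis gives $2^k\le32n/\epsilon^2$, hence $k+1\le4n\log(e/\epsilon^2)$. The logarithm in $\tau_{k+1}$ is then at most a constant times the one in $s$. Note that the hypothesis holds with $\rho=1$ whenever $r\epsilon\le4w(r,v)$ for a batch of round $k$.

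Put $M=\infty$ under stochastic noise and $M=1$ under persistent noise, and let
\[
m=|\ps|,\qquad B=\sum_i\min\{M,h_i\},\qquad P_k=\{i:\tau_k\le c_0h_i\}.
\]
Thus $P_k$ consists of the items whose term in the bound pays for sampling them in round $k$. Every $\sF_\pi$ and $\sT_\pi$, and hence every $h_i$, is at least $\log(n/\delta)/n$. So $B\ge\log n$, and after enlarging $c_0$ we have $P_1=[n]$.

\begin{lemma}\label{lem:region}
Every round $k$ satisfies at least one of the following:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $|U_k|\le3|P_k|$;
\item $|U_k|\le2m$ and $m\tau_k\le c_0B$;
\item line 1 takes an exact batch.
\end{enumerate}
\end{lemma}

\begin{proof}
Round 1 satisfies (i). We treat round $k+1$ using the tests of round $k$. Write $\tau,P,S,U$ for $\tau_{k+1},P_{k+1},S_{k+1},U_{k+1}$, and let ``live'' and ``certified'' refer to the end of round $k$.

An uncertified live set $\pi$ met neither condition in line 1, so $|\pi|\Delta_{\pi,\alpha}\le2w(|\pi|,V_\pi)$ by (a). By \eqref{eq:convert},
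\begin{equation}\label{eq:fdr}
\tau\le c_0\sF_\pi\qquad\text{for every uncertified live }\pi.
\end{equation}
Let $\G$ consist of the guards, chosen in round $k$, of the candidates that survive that round. They are all live. No $\pi\in\G$ has a feasible proper superset, since that superset would have been live in line 2. Hence $\TT_\pi=\max\{\sT_\pi,\sF_{\ps}\}$.

We claim that $\tau\le c_0\TT_\pi$ for $\pi\in\G$. This is trivial if $\pi=\ps$, and it follows from \eqref{eq:fdr} if $\ps$ is uncertified. Otherwise (B1) failed for $\pi'=\ps$. Then (b) gives $|\pi\sd\ps|\wD_\pi\le4w(|\pi\sd\ps|,V_{\pi,\ps})$, and \eqref{eq:convert} applies. Together with \eqref{eq:fdr}, the claim shows that for $\pi\in\G$,
\begin{equation}\label{eq:paid}
\pi\text{ uncertified}\ \Longrightarrow\ \pi\subseteq P,\qquad\qquad
\pi\text{ feasible}\ \Longrightarrow\ \pi\sd\ps\subseteq P.
\end{equation}

Let $\G_0$ be the family of uncertified members of $\G$. By line 1, a candidate with a certified guard equals that guard, and so has no other live superset. Hence each live set is a certified member of $\G$ or lies in $\bigcup\G_0$. In particular $S=\bigcup\G_0$, and \eqref{eq:paid} gives $U\subseteq P\cup\ps$. If $\G_0=\emptyset$, then $U=\bigcup_{\pi\text{ live}}(\pi\sd\ps)\subseteq P$. So (i) holds unless $\G_0\ne\emptyset$ and $|P|<m/2$.

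\emph{Small guards.} In this remaining case $|U|\le2m$ and $\ps\not\subseteq P$. Since $\TF_{\ps}=\sF_{\ps}$, we get $\tau>c_0\sF_{\ps}$. Thus $\ps$ is certified by \eqref{eq:fdr}, and $4w(m,V_{\ps})<m\Delta_{\ps,\alpha}$ by \eqref{eq:convert}. Take any $\pi\in\G_0$. By \eqref{eq:paid}, $|\pi|<m/2$, and $\pi$ is infeasible because otherwise $\ps\subseteq P$. So $\Gamma=\eta(\ps)-\eta(\pi)$ satisfies
\[
\frac\Gamma m\ge\frac{\eta(\ps)}m-\frac{\eta(\pi)}{|\pi|}=\Delta_{\ps,\alpha}+\Delta_{\pi,\alpha}.
\]
We have $S_k\supseteq S\neq\emptyset$, and (B2) failed for $\pi'=\ps$. By (a), for both $v=V_\pi$ and $v=V_{\pi,\ps}$,
\[
\Gamma\le2w(m,V_{\ps})+2w(|\pi|,v)\le\Gamma/2+2w(|\pi|,v).
\]
With $\rho=m/|\pi|$ this gives $\rho\lambda_k\Gamma^2/m\le16v$. Now $\Gamma^2/m\ge|\pi|\Delta_{\pi,\alpha}^2$. Also $\Gamma^2/m\ge\frac12|\pi\sd\ps|\wD_\pi^2$, because $|\pi\sd\ps|\ge m/2$. Applying \eqref{eq:convert} once for each $v$ yields $\rho\tau\le c_0\min\{\sF_\pi,\sT_\pi\}$, and therefore
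\[
m\tau\le c_0|\pi|\TF_\pi .
\]
If some $\pi\in\G_0$ has $\TF_\pi\le M$, the right side is at most $c_0B$ and (ii) holds. Otherwise the noise is persistent and $h_i>1$ on $S$, so $|S|\le B$. Then either (iii) holds, or $m\tau\le\tau|U|\le N_{k+1}<|S|\le B$ and (ii) holds.
\end{proof}

\noindent\textbf{Step 3: Summing over rounds.} Under persistent noise, a round with $\tau_k\ge1$ is the last. Its batches are exact, so after line 1 every live set is certified and each candidate is its own guard. Then (B1) removes every candidate except $\ps$.

Let $x_k=\min\{M,\tau_k\}|U_k|$. Round $k$ uses at most $2\lceil x_k\rceil$ labels. Since $U_k\ne\emptyset$, the inequality $x_k<1$ forces $2^k<n$. The total number of labels is thus at most $4\sum_kx_k+2\log_2n\le4\sum_kx_k+3B$. As $\tau_k$ at least doubles in each round, the rounds of types (i) and (ii) contribute
\[
\sum_{\text{(i)}}x_k\le3\sum_i\ \sum_{k:\,\tau_k\le c_0h_i}\min\{M,\tau_k\}\le3\sum_i\min\{3M,2c_0h_i\}\le9c_0B,
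\qquad
\sum_{\text{(ii)}}x_k\le\sum_{\text{(ii)}}2m\tau_k\le4c_0B,
\]
where $k$ ranges over the rounds that are run. At most one round has neither type, because after a round of type (iii) every live set is certified. Such a round has $k\ge2$, and $U_k\subseteq U_{k-1}$ gives $x_k\le3x_{k-1}\le39c_0B$. Hence $\sum_kx_k\le52c_0B$. Every round uses a label, so if $B<\infty$ the algorithm stops within $211c_0B$ labels. By Step 1 it returns $\ps$.\qed

\section{Counterexamples to the Printed Statement}\label{app:counter}

Throughout, $\alpha=1/2$ and $\delta\in(0,1/2)$ is fixed. The examples concern only Theorem 2 of \cite{JJ}, and not that paper's results on classification.

\begin{proposition}\label{prop:sign}
If $\wD_\pi$ is defined with $|\eta(\ps)-\eta(\pi)|$, no algorithm meets the stochastic noise bound on all instances.
\end{proposition}

\begin{proof}
Let $\Pi=\{\{1\},\{2,3\}\}$, $\eta_1=3/4$ and $\eta_2=\eta_3=1/2-\epsilon$. Then $\ps=\{1\}$, and the claimed number of labels $N$ stays bounded as $\epsilon\to0$. Replacing $-\epsilon$ by $\epsilon$ makes $\{2,3\}$ optimal. By coupling the labels, this changes the probability of returning $\{1\}$ within $N$ labels by at most $2N\epsilon$. So $2N\epsilon\ge1-2\delta$, which fails for small $\epsilon$.
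\end{proof}

We now recall Algorithm 2 of \cite{JJ}. At step $t$ it draws uniform items $I_t$ and $J_t$, without replacement under persistent noise. It labels $I_t$ if it lies in an uncertified active set, and $J_t$ if the active sets disagree on it. At $t=2^k$, let $\he_I(A)$ and $\he_J(A)$ be $n/t$ times the number of positive draws in $A$ from the respective sequence. With $L=\log(4nk^2/\delta)$, the widths are
\[
C_1(\pi)=\sqrt{\frac{4|\pi|nV_\pi L}{t}}+\frac{4nV_\pi L}{3t},\qquad
C_2(\pi,\pi')=\sqrt{\frac{8|\pi\sd\pi'|nV_{\pi,\pi'}L}{t}}+\frac{4nV_{\pi,\pi'}L}{3t}.
\]
An active $\pi$ is certified once $\he_I(\pi)-C_1(\pi)\ge|\pi|/2$. Rule 1 removes an uncertified $\pi$ if $\he_I(\pi)+C_1(\pi)<|\pi|/2$. Rule 2 removes $\pi$ if $\he_J(\pi')-\he_J(\pi)>C_2(\pi,\pi')$ for some certified active $\pi'$. Rule 3 removes the proper subsets of certified sets and of sets removed by rule 2. The next two examples apply in both noise models.

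\begin{proposition}\label{prop:cost}
There are instances with $\sum_ih_i=O(\log n)$ on which every run of this algorithm that returns $\ps$ uses $\Omega(\sqrt n)$ labels.
\end{proposition}

\begin{proof}
Let $n=v^2+2v$ with $v\ge2$. Let $\ps$ consist of $v^2$ items of mean $1$. The other sets $\pi$ are all the $v$-subsets of the remaining $2v$ items, which have mean $0$. Then $V_{\ps}=1$ and $V_\pi=V_{\pi,\ps}=v$, so $\TF_{\ps}=O(v^{-2}\log n)$ and $\TF_\pi=O(v^{-1}\log n)$. Only $\ps$ is feasible, so $\sum_ih_i=O(\log n)$.

For $t\le v$, both $C_1(\pi)$ and $C_2(\pi,\ps)$ exceed $n$, while all estimates lie in $[0,n]$. So no $\pi\ne\ps$ is certified or removed. If $\ps$ stays active, the active sets disagree on every item, and all of $J_1,\dots,J_v$ are labeled.
\end{proof}

The step that fails is in Part 3 of the proof in \cite{JJ}. For infeasible $\pi$, it charges the items of $\pi\sd\ps$ to a term that covers only the items of $\pi$. Our test (B2) ends the sampling of $\ps\setminus\pi$ early enough for the items of $\pi$ to pay for it.

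\begin{proposition}\label{prop:wrong}
There are instances on which this algorithm removes $\ps$ with probability $1-o(1)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $q\to\infty$ and $v=\lfloor q^{1/3}\rfloor$. Take disjoint blocks $K,D,Q$ of sizes $q,v+1,q$ with mean $1$, and blocks $Q',W$ of sizes $q,q+2$ with mean $0$. Regard $Q'$ as a copy of $Q$, and write $E'$ for the copy of $E\subseteq Q$. The class consists of
\[
\ps=K\cup D,\qquad \phi_E=K\cup E\cup E',\qquad \psi_E=\ps\cup W\cup E'\qquad(E\subseteq Q,\ |E|=v).
\]
Each $\psi_E$ is infeasible and $\eta(\phi_E)=\eta(\ps)-1$, so $\ps$ is the unique optimum. We have $V_{\phi_E}=V_{\psi_E}=v$. Also $V_{\phi_E,\phi_F}\ge|F\setminus E|$, because the sphere around $\phi_E$ through $\phi_F$ shatters $F\setminus E$. Finally, $|\phi_E\sd\psi_F|=q+2v+3+|E\sd F|$, and all other distances are below $q+2v+3$. The two spheres defining $V_{\phi_E,\psi_E}$ are therefore singletons, and $V_{\phi_E,\psi_E}=1$.

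Let $t_0$ be the power of two in $[n^{2/5},2n^{2/5})$. By union bounds and Hoeffding's inequality, the following hold with probability $1-o(1)$. The items $J_1,\dots,J_{t_0}$ are distinct, none is in $D$, and at least $v$ are in $Q$. Moreover, $\he_I(K)\ge q-n\sqrt{(\log n)/t}$ at every update $t\le t_0$.

Suppose that on this event $\ps$ is not removed by time $t_0$. By rule 3, no $\psi_E$ is certified or removed by rule 2 up to that time. Rule 1 removes no $\phi_E$ or $\psi_E$, since each contains $K$ and has $C_1\ge n\sqrt{(\log n)/t}+v+2$. Rule 3 removes none of them, since they are maximal in $\Pi$. Rule 2 removes no $\phi_E$, since
\[
\he_J(\ps)-\he_J(\phi_E)\le0,\qquad \he_J(\phi_F)-\he_J(\phi_E)\le|F\setminus E|\,n/t<C_2(\phi_E,\phi_F)\quad(F\ne E).
\]
So all these sets are active at time $t_0$. At that time $C_1(\phi_E)=o(n)$, and every $\phi_E$ is certified. Choose $E$ among the items $J_1,\dots,J_{t_0}$. Then
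\[
\he_J(\phi_E)-\he_J(\psi_E)=vn/t_0=\Theta(n^{14/15}),\qquad C_2(\psi_E,\phi_E)=O(n^{4/5}\sqrt{\log n}).
\]
So rule 2 removes $\psi_E$, a contradiction.
\end{proof}

Here the confidence event of \cite{JJ} covers only comparisons with $\ps$, whereas rule 3 also relies on comparisons with all its supersets. Algorithm 1 relies on at most $n$ of those supersets in each round, and chooses them before the batch is drawn.

\end{document}
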